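\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand\C{{\mathbb{C}}}
\newcommand\Z{{\mathbb{Z}}}
\renewcommand\P{{\mathbf{P}}}
\newcommand\E{{\mathbf{E}}}
\renewcommand\Im{\operatorname{Im}}
\renewcommand\Re{\operatorname{Re}}
\newcommand{\ep}{\varepsilon}
\newcommand\CH{{\mathcal{H}}}
\newcommand\CL{{\mathcal{L}}}

\begin{document}

\title[Extremal hole radii]{Extremal hole radii for Littlewood and Kac polynomials and their derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
H. Nguyen and O. Nguyen proved that the root-free hole of a Kac polynomial of degree $n$, or of a fixed derivative, around a given point of the unit circle typically has radius of order $1/n$. We determine how far it can exceed this size. For coefficients $\pm1$, the largest possible radius is of order exactly $n^{-1/2}$ at every point of the circle. For each point we construct one such polynomial that has a hole of this size together with all of its nonconstant derivatives.

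For independent real coefficients of mean zero, variance one and bounded $(2+\ep_0)$-moment, a hole of radius $r/n$ has probability at least $e^{-Cr^2}$ throughout the range $1\le r\le c\sqrt n$. For sub-Gaussian coefficients this is sharp up to the constant in the exponent. We also show that the minimum, over $\pm1$ polynomials of degree $n$, of the largest real part of a root is $1-\Theta(n^{-2/3})$.
\end{abstract}

\maketitle

\section{Introduction}

A polynomial of high degree with coefficients $\pm1$ must have roots near every point of the unit circle $S^1$. To quantify this, define the \emph{hole radius} of a polynomial $f$ at $\zeta\in S^1$ by
$$R(f,\zeta)=\inf\{|z-\zeta|: f(z)=0\}.$$
Suppose that $f=\sum_{j=0}^n a_jz^j$ has $|a_0|=|a_n|=1$ and $|a_j|\le1$. This covers the set $\CL_n$ of \emph{Littlewood polynomials}, for which all $a_j=\pm1$. Borwein, Erd\'elyi and Littmann \cite{BEL} proved that $R(f,\zeta)\le 33\pi\log n/\sqrt n$ for large $n$, and Das \cite[Theorem 3]{Das} lowered the bound to $9\sqrt{\log n/n}$. Both papers also estimate the number of roots in these disks. We know of no better upper bound, and of no earlier Littlewood examples that come close to it.

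Typical holes are much smaller. Let $f_n(z)=\sum_{j=0}^n\xi_jz^j$ be the Kac polynomial, where the $\xi_j$ are independent real random variables such that, for some constants $\ep_0,M_0>0$,
\begin{equation}\label{eq:moments}
\E\xi_j=0,\qquad \E\xi_j^2=1,\qquad \E|\xi_j|^{2+\ep_0}\le M_0.
\end{equation}
Following Michelen's work \cite{Mi} on real roots near $\pm1$, H. Nguyen and O. Nguyen showed that the order of the typical hole does not depend on the arithmetic of $\zeta$.

\begin{theorem}[\cite{NN}]\label{thm:NN}
Assume \eqref{eq:moments} and fix an integer $\rho\ge0$. Given $\ep>0$, there are $c,C>0$ such that, for each $\zeta\in S^1$ and all large $n$,
$$\P\big(c/n\le R(f_n^{(\rho)},\zeta)\le C/n\big)\ge1-\ep.$$
\end{theorem}

How far can the upper bound here be improved? One would like to know how fast $C$ must grow as $\ep$ decreases, at which radius the exceptional event becomes empty for random signs, and whether all points $\zeta$ still behave alike at that radius. We answer these questions up to constants. Our main result concerns the extreme case.

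\begin{theorem}\label{thm:main}
There are absolute constants $c,n_0>0$, and constants $C_\rho,n_\rho$ for each integer $\rho\ge0$, such that the following hold for every $\zeta\in S^1$.

\smallskip\noindent{\rm[Upper bound]} If $n\ge n_\rho$ and $f=\sum_{j=0}^na_jz^j$ has complex coefficients with $|a_j|\le1$ and $|a_\rho|=|a_n|=1$, then
$$R(f^{(\rho)},\zeta)\le C_\rho/\sqrt n.$$

\noindent{\rm[Lower bound]} For every $n\ge n_0$ there is $f\in\CL_n$ such that
$$R(f^{(\rho)},\zeta)\ge c/\sqrt n\qquad\text{for all }\rho=0,1,\dots,n-1.$$
\end{theorem}

Thus the logarithm in the radius of \cite{BEL,Das} can be removed, and the resulting order is optimal even for Littlewood polynomials. The lower bound is the harder half. We prove it by keeping a Littlewood polynomial bounded on a disk where its individual terms are as large as $e^{c\sqrt n}$. The usual source of such cancellation, the pigeonhole principle, gives coefficients in $\{-1,0,1\}$. A root of high multiplicity is not available either, since by Boyd \cite{Bo} a member of $\CL_n$ vanishes at $1$ only to order $O(\log^2n)$.

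The next theorem covers the radii between $1/n$ and $c/\sqrt n$.

\begin{theorem}\label{thm:tail}
Assume \eqref{eq:moments} and fix an integer $\rho\ge0$. There are $c,C,n_0>0$, depending only on $\rho,\ep_0,M_0$, such that the following hold for all $n\ge n_0$ and $\zeta\in S^1$.

\smallskip\noindent{\rm[Upper bound]} If in addition $\E\exp(\xi_j^2/M_0)\le2$ for all $j$, then
$$\P\big(R(f_n^{(\rho)},\zeta)>r/n\big)\le 2e^{-cr^2}\qquad\text{for }1\le r\le\sqrt n.$$

\noindent{\rm[Lower bound]} Under \eqref{eq:moments} alone,
$$\P\big(R(f_n^{(\rho)},\zeta)>r/n\big)\ge e^{-Cr^2}\qquad\text{for }1\le r\le c\sqrt n.$$
\end{theorem}

So the constant $C$ in Theorem \ref{thm:NN} must grow at least like $\sqrt{\log(1/\ep)}$ for every admissible law, and this growth suffices in the sub-Gaussian case. By Theorem \ref{thm:main}, the range of the lower bound is optimal: for random signs the probability is zero once $r\ge C_\rho\sqrt n$.

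The upper bound does need an assumption beyond \eqref{eq:moments}. If $\P(|\xi_n|>t)$ is of order $t^{-3}$, then with probability at least $cn^{-3}e^{-6r}$ we have $|\xi_n|>e^{2r}\sum_{j<n}|\xi_j|$, and the leading term dominates on $|z|\ge1-r/n$.

Finally, for holes that are stretched along the circle, the quantity that matters is the area. Let
$$Q(\zeta;\delta,\ell)=\{\zeta e^{x+iy}:|x|\le\delta,\ |y|\le\ell\}.$$

\begin{theorem}\label{thm:shape}
There are absolute constants $c,C,n_0>0$ such that the following hold for $n\ge n_0$.
\begin{enumerate}
\item[(a)] Let $\zeta\in S^1$ and $C\log n/n\le\delta\le\ell\le1/2$. If $\ell\delta\le c/n$, then some $f\in\CL_n$ has no root in $Q(\zeta;\delta,\ell)$. If $\ell\delta\ge C/n$, then every $f\in\CL_n$ has a root there.
\item[(b)] For every $f\in\CL_n$, the convex hull of the roots contains the disk $|z|\le1-Cn^{-2/3}$. For some $f\in\CL_n$, all roots satisfy $\Re z<1-cn^{-2/3}$.
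\end{enumerate}
\end{theorem}

The constructions closest to ours are G\"unt\"urk's exponentially accurate one-bit quantization \cite{G1,G2}, and the Littlewood polynomials with $c\sqrt n$ real roots of Jacob and Nazarov \cite{JN}. The power series in \cite{G2,JN} are controlled inside the unit disk, where the tail can be discarded. A hole also extends outside the unit disk, where the last terms are the largest. For hole probabilities of Gaussian analytic functions, see \cite{ST,Ni}.

\section{Proof sketch and ingredients}

Both upper bounds begin with Harnack's inequality. In a hole of radius $r/n$ the function $\log|f|$ is harmonic, so it cannot follow its usual profile $n\log^+|z|$, which has a corner on the circle. Hence $f$ or its reversal is of size $e^{-cr}$ somewhere just inside the circle. For Theorem \ref{thm:main} we then use a harmonic measure estimate of the type found in \cite{BE,BEK} and \cite[Lemma 1]{JN}. For Theorem \ref{thm:tail} we apply about $r^2$ translates of a Chebyshev test polynomial, of the kind used to count real roots in \cite{BEK} and \cite[Appendix]{JN}. Each translate constrains a new block of coefficients.

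For the lower bounds we cut the coefficients into about $r^2$ blocks. After rescaling, each block is close in law to one of the Gaussian processes of \cite{Mi,NN}, so with probability bounded below it nearly cancels a prescribed constant. What is left of the block is small, but it is multiplied by a large power of $z$. We rewrite it, up to a summable error, as a combination of lower powers of $z$, and leave these ``carries'' for the lower blocks to cancel.

Feedback of this kind is the principle behind \cite{G1,G2,JN}. In particular, Lemma \ref{lm:filter} is a variant of the Newman decomposition in \cite[Lemma 3]{JN}, and like it is built from a Blaschke product and a fixed polynomial. Two further ingredients are needed here. We run the feedback from the top degree downward with decreasing accuracy, so that it ends at the constant term and leaves no tail. We also quantize whole random blocks instead of single coefficients. This treats all $\zeta$ and all coefficient laws at once, and it produces the exponent $r^2$.

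\medskip
{\bf Notations.} We write $X\ll Y$ or $X=O(Y)$ if $|X|\le CY$. Implied constants and the letters $c,C$ are absolute unless stated otherwise. The closed disk of center $\zeta$ and radius $t$ is $B(\zeta,t)$, and $(n)_\rho=n(n-1)\cdots(n-\rho+1)$. If $g$ is regarded as a polynomial of degree at most $m$, its reversal is $g^*(z)=z^mg(1/z)$. For $\zeta\in S^1$ we let $\theta(\zeta)=\operatorname{dist}(\arg\zeta,\pi\Z)$ and
$$\CH(\zeta)=\{z:|z-\zeta|^2\le4(1-|z|^2)\}=B(\zeta/5,4/5).$$
Note that $\Re(\zeta/z)\ge1$ implies $z\in\CH(\zeta)$. For an entire function $Y$ we put $\|Y\|=\max_{|s|\le2}|Y(s)|$.

\section{Proof of Theorem \ref{thm:main}: upper bound}

\begin{lemma}\label{lm:harnack}
There is an absolute constant $c_1\in(0,1)$ with the following property. Let $g$ have degree at most $m$, where $m\ge1$, and let $\zeta\in S^1$. Suppose that
$$0<|g(\zeta e^s)|\le M\max(1,e^{m\Re s})\qquad\text{for }|s|\le\delta.$$
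Then one of the functions $g(\zeta e^s)$, $g^*(\bar\zeta e^s)$ has modulus at most $Me^{-c_1m\delta}$ throughout $B(-\delta/2,\delta/4)$.
\end{lemma}

\begin{proof}
The function $u(s)=(m\delta)^{-1}\log(|g(\zeta e^{\delta s})|/M)$ is harmonic in the unit disk, and $u\le\max(0,\Re s)$. We claim that every such function satisfies $u(-1/2)\le-c$ or $u(1/2)\le1/2-c$. Otherwise, Harnack's compactness theorem gives a harmonic $u\le\max(0,\Re s)$ with equality at both points $\pm1/2$. By the maximum principle, $u=0$ on the left half of the disk and $u=\Re s$ on the right half, which is impossible.

In the first case, apply Harnack's inequality to $-u$ on $|s+1/2|<1/2$. In the second, apply it to $\Re s-u$ on $|s-1/2|<1/2$, and use $|g^*(\bar\zeta e^{-s})|=e^{-m\Re s}|g(\zeta e^s)|$.
\end{proof}

\begin{proposition}\label{prop:upper}
For each $\rho$ there is $K_\rho$ such that the following holds when $n$ is large in terms of $\rho$. Let $f$ be as in the upper bound of Theorem \ref{thm:main}, and let $K_\rho\log n/n\le\delta\le\ell\le1/2$. If $f^{(\rho)}$ has no root in $Q(\zeta;\delta,\ell)$, then $n\ell\delta\le K_\rho$.
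\end{proposition}

\begin{proof}
Let $g=f^{(\rho)}$, $m=n-\rho\ge n/2$ and $M=(n+1)^{\rho+1}$. For each $|y|\le\ell/2$, Lemma \ref{lm:harnack} applies at $\zeta e^{iy}$ with radius $\delta/2$. One of its two alternatives holds for a set of $y$ of measure at least $\ell/2$. Accordingly, let
$$G(z)=\frac{g(\zeta e^{-\delta/4}z)}{g(0)}\qquad\text{or}\qquad G(z)=\frac{g^*(\bar\zeta e^{-\delta/4}z)}{g^*(0)}.$$
Since $|g(0)|=\rho!$ and $|g^*(0)|=(n)_\rho$, the $j$-th coefficient of $G$ has modulus at most $\binom{j+\rho}{\rho}$ in both cases. Thus
$$G(0)=1,\qquad |G(z)|\le\min\big(M,(1-|z|)^{-\rho-1}\big)\quad\text{for }|z|<1.$$
Moreover, $|G(e^{iy})|\le Me^{-c_1n\delta/4}$ for $y$ in a set $E\subset[-\ell/2,\ell/2]$ of measure at least $\ell/2$.

Consider the circle $z(t)=(1-\ell)(1+2e^{it})/3$, $|t|\le\pi$. On it, $1-|z(t)|\gg t^2$. For $|t|\le\ell$ and $y\in E$ we have $|z(t)|\le1-\ell$ and $|z(t)-e^{iy}|\le3\ell$, so the Poisson kernel of the unit disk at $(z(t),e^{iy})$ is $\gg1/\ell$. By subharmonicity, if $K_\rho$ is large,
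$$\log|G(z(t))|\le\log M-cn\delta\le-cn\delta/2\qquad\text{for }|t|\le\ell.$$
The distance from $0$ to the center of our circle is half its radius. So the harmonic measure of the circle, seen from $0$, is comparable to $dt$, and
$$0=\log|G(0)|\le-c'n\delta\ell+C(\rho+1)\int_{-\pi}^{\pi}\log\frac{C}{t^2}\,dt.$$
Hence $n\ell\delta\ll\rho+1$.
\end{proof}

Take $\delta=\ell=(2K_\rho/n)^{1/2}$. For large $n$, the proposition gives a root of $f^{(\rho)}$ in $Q(\zeta;\delta,\delta)\subset B(\zeta,2\delta)$. This proves the upper bound of Theorem \ref{thm:main}.

\section{Proof of Theorem \ref{thm:tail}: upper bound}

In this section constants may depend on $\rho$ and $M_0$. It is enough to prove that
$$\P\big(R(f_n^{(\rho)},\zeta)>2r/n\big)\ll e^{-cr^2}\qquad\text{for }r_0\le r\le\sqrt n,$$
where $r_0$ is a large constant. The stated bound then follows by decreasing $c$. Put $\delta=r/n$ and $\alpha=c_1/20$.

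\subsection{Reduction to a small value estimate}
Let
$$g(z)=\frac{z^\rho f_n^{(\rho)}(z)}{(n)_\rho\sqrt n}=\frac1{\sqrt n}\sum_{j=0}^n\frac{(j)_\rho}{(n)_\rho}\xi_jz^j.$$
By the maximal inequality for sub-Gaussian sums, all partial sums of $g(\zeta)$ have modulus at most $r$, except with probability $O(e^{-cr^2})$. The numbers $e^{js}/\max(1,e^{n\Re s})$, $0\le j\le n$, have modulus at most $1$, and consecutive ones differ by at most $|s|$. So summation by parts gives
$$|g(\zeta e^s)|\le2r^2\max(1,e^{n\Re s})\qquad\text{for }|s|\le\delta.$$
If also $R(f_n^{(\rho)},\zeta)>2r/n$, then Lemma \ref{lm:harnack} applies. Both functions in its conclusion have the form
$$G(s)=\frac1{\sqrt n}\sum_{j=0}^na_j\eta_je^{js}.$$
Here $(\eta_j)$ is $(\xi_j)$ or $(\xi_{n-j})$, and the $a_j$ are deterministic, with $|a_j|\le1$ for all $j$ and $|a_j|\ge\nu:=(\alpha/2)^\rho$ for $\alpha n\le j\le2\alpha n$. It remains to prove, for such $G$, that the event
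\begin{equation}\label{eq:small}
\max_{B(-\delta/2,\delta/4)}|G|\le2r^2e^{-c_1r}
\end{equation}
has probability $O(e^{-cr^2})$.

\subsection{Test polynomials}
Let $d=\lfloor\alpha r\rfloor$, let $T_d$ be the Chebyshev polynomial, and set
$$F(x)=\left(\frac{1-T_d(1-2x)}{2d^2x}\right)^2.$$
This polynomial has degree $2d-2$ and leading coefficient at most $16^d$. Its roots lie in $(0,1]$, and $F(0)=1$. Therefore
\begin{equation}\label{eq:F}
F(x)\ge1\quad(x\le0),\qquad 0\le F(x)\le(d^2x)^{-2}\quad(0<x\le1).
\end{equation}
Also, for $t\in[0,1]$, the moduli of the coefficients of $F(x-t)$ sum to at most $16^d3^{2d}\le e^{5d}$.

Let $q=\lceil n/d^2\rceil\le2n/d^2$, and let $L\ge2$ be an integer constant to be chosen below, before $r_0$. Put $N=\lfloor\alpha n/(2Lq)\rfloor$, so that $N\gg r^2/L$. For $1\le b\le N$ let
$$j_b=\lceil\alpha n\rceil+bLq,\qquad I_b=\{j_b-q+1,\dots,j_b\}\subset[\alpha n,2\alpha n],$$
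and define
$$U_b=\frac1{\sqrt q}\sum_{j=0}^na_j\eta_je^{-\delta(j-j_b)/2}F\Big(\frac{j-j_b}n\Big)=\sqrt{\frac nq}\,e^{\delta j_b/2}\Big[F\Big(\frac{\partial_s-j_b}n\Big)G\Big](-\delta/2).$$
Suppose that \eqref{eq:small} holds. Since $k!(4/r)^k\le1$ for $k\le2d$, Cauchy's estimate gives $n^{-k}|G^{(k)}(-\delta/2)|\le2r^2e^{-c_1r}$ for these $k$. Hence, for every $b$,
\begin{equation}\label{eq:Usmall}
|U_b|\le d\,e^{\alpha r}e^{5\alpha r}\cdot2r^2e^{-c_1r}\le e^{-c_1r/2}.
\end{equation}

\subsection{Each block has a constant cost}
Write
$$U_b=A_b+Y_b+\sum_{b'>b}Z_{b,b'},$$
where $Y_b$ collects the terms with $j\in I_b$, $Z_{b,b'}$ those with $j\in I_{b'}$, and $A_b$ all the others. Reveal first the variables outside the blocks, and then $I_1,\dots,I_N$ in order. Then $A_b$ is known before $I_b$ is revealed.

By \eqref{eq:F}, $\E|Y_b+a|^2\ge\nu^2$ for every $a\in\C$. Since the $\eta_j$ have bounded fourth moments, $\E|Y_b+a|^4\ll(\E|Y_b+a|^2)^2$. The Paley--Zygmund inequality gives $\P(|Y_b+a|\ge\nu/2)\ge p_1$, with $p_1>0$ depending only on $M_0$. By Azuma's inequality for the indicators of the events $|A_b+Y_b|\ge\nu/2$,
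$$\P\Big(\sum_b|A_b+Y_b|<p_1\nu N/4\Big)\le e^{-cN}.$$

For $j\in I_{b'}$ with $b'>b$, we have $d^2(j-j_b)/n\ge L(b'-b)/2$. By \eqref{eq:F}, $Z_{b,b'}$ has sub-Gaussian norm $O(L^{-2}(b'-b)^{-2})$. The variables $V_{b'}=\sum_{b<b'}|Z_{b,b'}|$ are therefore independent with sub-Gaussian norm $O(L^{-2})$. If $L$ is a large enough constant,
$$\P\Big(\sum_{b'}V_{b'}>p_1\nu N/8\Big)\le2^Ne^{-cL^2p_1\nu N}\le e^{-N}.$$
Thus $\sum_b|U_b|\ge p_1\nu N/8$ except with probability $O(e^{-cr^2})$. For $r\ge r_0$ this is incompatible with \eqref{eq:Usmall}, and the upper bound follows.

\section{Proof of Theorem \ref{thm:tail}: lower bound}

\subsection{The setup}
All of our examples come from the following proposition.

\begin{proposition}\label{prop:construct}
There are absolute constants $\gamma\in(0,1/10)$ and $C_0\ge1$ with the following property. Assume \eqref{eq:moments} and let $0<\ep\le1/C_0$. There are a positive integer $q_0$ and $p\in(0,1)$, depending only on $\ep,\ep_0,M_0$, such that if $\zeta\in S^1$, $0<\delta\le\ell$ and an integer $q\in[q_0,n]$ satisfy
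\begin{gather}
q\theta(\zeta)\notin(\gamma,q_0),\label{eq:qa}\\
\max\big(1,\log(n/q)\big)\le n\delta\le\frac{\gamma}{4q\ell},\label{eq:qb}
\end{gather}
then with probability at least $p^{2n/q}$ we have both
\begin{align}
|q^{-1/2}f_n(z)-1|&\le C_0\ep&&\text{on }Q(\zeta;\delta,\ell),\label{eq:box}\\
|f_n(z)|&\le C_0q^{3/2}&&\text{on }\CH(\zeta)\cap B(\zeta,1/(8q)).\label{eq:horo}
\end{align}
\end{proposition}

Condition \eqref{eq:qa} costs only a constant factor in $q$. Indeed, let $k_0=\lceil q_0/\gamma\rceil$. Then for every positive integer $q_1$, one of $q_1$ and $k_0q_1$ satisfies \eqref{eq:qa}.

Assuming the proposition, we deduce the lower bound of Theorem \ref{thm:tail}. Here constants may depend on $\rho,\ep_0,M_0$. Let $\ep$ be small in terms of $\rho$, and put
$$\delta=\ell=\frac{4r}n,\qquad q_1=\Big\lfloor\frac{\gamma n}{64k_0r^2}\Big\rfloor.$$
If $r\le c\sqrt n$, then $q_1\ge q_0$. Choose $q\in\{q_1,k_0q_1\}$ satisfying \eqref{eq:qa}. Then $n/q\ll r^2$, and \eqref{eq:qb} holds once $r$ is at least a constant $r_0$.

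Apply the proposition to $f_n^*$ at $\bar\zeta$. With probability at least $e^{-Cr^2}$,
$$f_n(w)=\sqrt q\,w^n(1+h(w)),\qquad |h|\le C_0\ep\ \text{ on }Q(\zeta;\delta,\delta)\supset B(\zeta,2r/n).$$
On $B(\zeta,r/n)$, Cauchy's estimate gives $|h^{(k)}|\le k!\,n^kC_0\ep$. By the Leibniz rule,
$$f_n^{(\rho)}(w)=\sqrt q\,(n)_\rho w^{n-\rho}\big(1+O_\rho(\ep)\big)\ne0\qquad\text{on }B(\zeta,r/n).$$
This settles $r_0\le r\le c\sqrt n$. The range $1\le r<r_0$ follows by monotonicity.

The proof of the proposition has four steps.
\begin{enumerate}
\item A single block can approximate any bounded constant (Section \ref{sec:block}).
\item The function $s$ is very close to a power series in $e^{-s}$ of small norm (Section \ref{sec:filter}).
\item This allows the remainder of a block to be carried to lower blocks (Section \ref{sec:carry}).
\item The carries stay bounded and the errors are summable (Section \ref{sec:run}).
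\end{enumerate}

\subsection{One block}\label{sec:block}

\begin{lemma}\label{lm:block}
Assume \eqref{eq:moments} and let $\ep>0$. There are a positive integer $q_0$ and $p\in(0,1)$, depending only on $\ep,\ep_0,M_0$, such that the following holds. Let $q_0\le q\le q'\le2q$ be integers, $\omega\in S^1$ and $|a|\le2$. Suppose either that $\omega=\pm1$ and $a$ is real, or that $q\theta(\omega)\ge q_0$. Then
$$X(s)=q^{-1/2}\sum_{0\le j<q'}\xi_j\omega^je^{js/q}$$
satisfies $\P(\|X-a\|\le\ep)\ge p$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of such data, in which the laws of the $\xi_j$ may vary, along which $q\to\infty$ and the probability tends to $0$. Passing to a subsequence, we may assume that $q'/q\to\tau\in[1,2]$ and $a\to a_\infty$. We may also assume that either the first alternative always holds, or $q\theta(\omega)\to\infty$.

Since $\E|X(s)|^2\ll1$ for $|s|\le3$, Cauchy's formula and Montel's theorem show that the laws of $X$ are tight for the norm $\|\cdot\|$. We have
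$$\E X(s)\overline{X(s')}\to\int_0^\tau e^{t(s+\overline{s'})}dt.$$
In the first case $\E X(s)X(s')\to\int_0^\tau e^{t(s+s')}dt$. In the second, summation by parts gives $\E X(s)X(s')\ll(q\theta(\omega))^{-1}\to0$. By Lyapunov's central limit theorem, $X$ converges in law to
$$X_\infty(s)=\int_0^\tau e^{st}\,dW(t),$$
where $W$ is a real Brownian motion in the first case and a complex one in the second.

The support of a centered Gaussian measure contains its Cameron--Martin space. Hence the support of $X_\infty$ contains $a_\infty\kappa^{-1}\int_0^\kappa e^{st}dt$ for $0<\kappa<1$. Letting $\kappa\to0$, it contains the constant $a_\infty$. Therefore
$$\liminf\P(\|X-a\|\le\ep)\ge\P(\|X_\infty-a_\infty\|<\ep/2)>0,$$
a contradiction.
\end{proof}

\subsection{An approximate logarithm}\label{sec:filter}
For a power series $a(u)=\sum_{l\ge0}a_lu^l$, let
$$\|a\|_\lambda=\sum_{l\ge0}(1+\gamma l)^2e^{\lambda l}|a_l|.$$
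This norm is submultiplicative, is invariant under rotations of $u$, and bounds $|a(u)|$ for $|u|\le e^\lambda$. The next lemma fixes $\gamma$.

\begin{lemma}\label{lm:filter}
There is an absolute constant $\gamma\in(0,1/10)$ such that, for all $0<\lambda\le\gamma$ and $\varphi\in[-\gamma,\gamma]$, there is a power series $\Lambda$ with real coefficients and $\|\Lambda\|_\lambda\le1$ that satisfies, at $s=i\varphi+\sigma$,
$$|\Lambda(e^{-s})-s|\ll\begin{cases}e^{-\gamma/\lambda}&\text{if }|\sigma|\le\lambda,\\ |\sigma|^2&\text{if }|\sigma|\le1/4\text{ and }\Re\sigma\ge-\lambda.\end{cases}$$
\end{lemma}

\begin{proof}
We choose a polynomial $P$, then a constant $\tau\in(0,1)$, and finally $\gamma\le\tau$. The implied constants in this proof do not depend on $\tau$ or $\gamma$.

Let $A(u)=k^{-1}(1+u+\dots+u^{k-1})$ with $k=2^{15}$. Since $A(1)=1$, there is a real polynomial $P$ with
$$(1-u)(1-A(u))^{11}=(1-u)^{12}P(u).$$
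The difference between this polynomial and $1-u$ is $-(1-u)A\sum_{j=0}^{10}(1-A)^j$. The moduli of its coefficients sum to at most $(2/k)2^{11}=1/8$.

Next put
$$\beta=e^{-4\lambda},\qquad m=\lfloor\tau/\lambda\rfloor\ge1,\qquad B(v)=\frac{1-v}{1-\beta v},\qquad D(v)=(1-v)^6,\qquad T=DB^m.$$
We claim that
\begin{equation}\label{eq:TD}
\|T-D\|_\lambda\ll\tau.
\end{equation}
Let $|v|\le e^\lambda$. The identity $|1-\beta v|^2-\beta|1-v|^2=(1-\beta)(1-\beta|v|^2)$ gives $|B(v)|\le e^{2\lambda}$. So $|B(v)|^j\ll1$ for $j\le m+3$, and
$$(1-v)(B^m-1)=-(1-\beta)v(B+\dots+B^m)\ll\tau.$$
The operator $\partial=(1-v)^2\frac d{dv}$ satisfies $\partial B^j=-j(1-\beta)B^{j+1}$. Hence $\partial^jB^m\ll\tau$ for $j=1,2,3$. Now $(1-v)^{2j}\frac{d^j}{dv^j}$ is a combination of $\partial,\dots,\partial^j$ with fixed polynomial coefficients, so
$$(1-v)^{2j}(B^m)^{(j)}\ll\tau\qquad\text{for }j=1,2,3.$$
By the Leibniz rule, the first three derivatives of $T-D=(1-v)^6(B^m-1)$ are $O(\tau)$ on $|v|\le e^\lambda$. Write $T-D=\sum_{l\ge1}t_lv^l$. Parseval's identity gives $\sum l^6e^{2\lambda l}|t_l|^2\ll\tau^2$, and the Cauchy--Schwarz inequality gives \eqref{eq:TD}.

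Define two series with real coefficients,
$$G(u)=P(u)T(e^{i\varphi}u)T(e^{-i\varphi}u),\qquad G_0(u)=P(u)D(e^{i\varphi}u)D(e^{-i\varphi}u).$$
By \eqref{eq:TD}, we can fix $\tau$ so that $\|G-G_0\|_\lambda\le1/4$. The polynomial $G_0$ has fixed degree and tends to $(1-u)^{12}P$ as $\varphi\to0$. So $\|1-u-G_0\|_\lambda\le1/4$ if $\gamma$ is small. Then $a=1-u-G$ has $\|a\|_\lambda\le1/2$, and
$$\Lambda=-\log(1-a)=\sum_{j\ge1}a^j/j$$
has real coefficients and norm at most $\log2$.

Let $u=e^{-s}$, with $s$ in either range of the statement. Then $|1-u|\le1/2$ and $|a(u)|\le1/2$. The function $-\log(1-x)$ is $2$-Lipschitz on $|x|\le1/2$, so
$$|\Lambda(u)-s|\le2|G(u)|\ll|T(e^{-\sigma})|\ll|\sigma|^6|B(e^{-\sigma})|^m.$$
This gives the second bound. If $|\sigma|\le\lambda$ and $\gamma$ is small, then
$$|B(e^{-\sigma})|\le\frac{e^\lambda-1}{1-e^{-3\lambda}}\le\frac1e.$$
Since $e^{-m}\ll e^{-\gamma/\lambda}$, the first bound follows.
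\end{proof}

\subsection{Carrying a remainder}\label{sec:carry}

\begin{lemma}\label{lm:carry}
Let $\lambda,\varphi$ be as in Lemma \ref{lm:filter}, let $b\ge1$ be an integer, and let $Y$ be entire with $\|Y\|\le\ep$. There are numbers $h_l\ll\ep/l^2$, depending linearly on $Y$ and real if $Y$ has real Taylor coefficients, such that
$$E(s)=e^{bs}Y(s)-\sum_{l=1}^bh_le^{(b-l)s}$$
satisfies, at $s=i\varphi+\sigma$,
\begin{align}
E(s)&\ll\ep\big(e^{b\Re\sigma-\gamma/\lambda}+e^{-\lambda b}\big)&&\text{if }|\sigma|\le\lambda,\label{eq:E1}\\
E(s)&\ll\ep\big(|\sigma|^2e^{b\Re\sigma}+e^{-\lambda b}\big)&&\text{if }|\sigma|\le1/4\text{ and }\Re\sigma\le0.\label{eq:E2}
\end{align}
\end{lemma}

\begin{proof}
The $k$-th Taylor coefficient of $\Psi(s)=e^sY(s)$ is $O(\ep2^{-k})$. Since $\|\Lambda\|_\lambda\le1$, the series
$$H(u)=u\Psi(\Lambda(u))=\sum_{l\ge1}h_lu^l$$
has $\|H\|_\lambda\ll\ep$. Its coefficients have the stated properties.

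If $\Re\sigma\ge-\lambda$, then
$$E(s)=e^{(b-1)s}\big(\Psi(s)-\Psi(\Lambda(e^{-s}))\big)+\sum_{l>b}h_le^{(b-l)s}.$$
The last sum has modulus at most $e^{-\lambda b}\|H\|_\lambda$. The first term is bounded using Lemma \ref{lm:filter}, since $\Psi'\ll\ep$ on the unit disk. If $\Re\sigma<-\lambda$, then the definition of $E$ gives
$$|E(s)|\le e^{-\lambda b}\Big(\ep+\sum_{l\le b}|h_l|e^{\lambda l}\Big)\ll\ep e^{-\lambda b}.$$
This proves both estimates.
\end{proof}

\subsection{Proof of Proposition \ref{prop:construct}}\label{sec:run}
Take $q_0,p$ from Lemma \ref{lm:block}. By \eqref{eq:qa} there are two cases. If $q\theta(\zeta)\le\gamma$, which we call the \emph{real case}, write $\zeta=\omega e^{i\varphi/q}$ with $\omega=\pm1$ and $|\varphi|\le\gamma$. If $q\theta(\zeta)\ge q_0$, let $\omega=\zeta$ and $\varphi=0$. In both cases we use the coordinates
$$z=\zeta e^{\sigma/q}=\omega e^{s/q},\qquad s=i\varphi+\sigma.$$

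Let $N=\lfloor(n+1)/q\rfloor-1\le n/q$. Split $\{0,\dots,n\}$ into consecutive blocks $I_0,\dots,I_N$, where $I_b$ starts at $bq$. The last block has length between $q$ and $2q$, and the others have length $q$. Then
$$q^{-1/2}f_n(z)=\sum_{b=0}^Ne^{bs}X_b(s),\qquad X_b(s)=q^{-1/2}\sum_{j\in I_b}\xi_j\omega^je^{(j-bq)s/q}.$$
For $b\ge1$ let $\lambda_b=\max(2q\ell,\gamma/\sqrt b)$. By \eqref{eq:qb}, $\lambda_b\le\gamma$.

We reveal the blocks in the order $b=N,N-1,\dots,0$, stopping if a step fails. At step $b$, put
$$x_b=\sum_{b'>b}h^{(b')}_{b'-b},\qquad Y_b=X_b+x_b,$$
so that $x_N=0$. A step $b\ge1$ succeeds if $\|Y_b\|\le\ep$. In that event we define $h^{(b)}_l$ and $E_b$ by applying Lemma \ref{lm:carry} to $Y_b$ with $\lambda=\lambda_b$. Step $0$ succeeds if $\|Y_0-1\|\le\ep$.

Suppose that all steps before step $b$ have succeeded. The carry $x_b$ is determined by the revealed blocks, and $x_b\ll\ep\sum_ll^{-2}$. So $|x_b|\le1$ if $C_0$ is large. In the real case, $x_b$ is real by induction. Apply Lemma \ref{lm:block} to $\omega^{-bq}X_b$, with $a=-\omega^{-bq}x_b$ if $b\ge1$ and $a=1-x_0$ if $b=0$. It shows that step $b$ succeeds with conditional probability at least $p$.

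Thus all steps succeed with probability at least $p^{N+1}\ge p^{2n/q}$. On this event, substituting $X_b=Y_b-x_b$ and regrouping gives
\begin{equation}\label{eq:telescope}
q^{-1/2}f_n(z)=Y_0(s)+\sum_{b=1}^NE_b(s).
\end{equation}
Note that $\sum_be^{-\lambda_bb}\le\sum_be^{-\gamma\sqrt b}\ll1$.

Let $z\in Q(\zeta;\delta,\ell)$. Then $|\sigma|\le2q\ell\le\lambda_b$ and $\Re\sigma\le q\delta$, so \eqref{eq:E1} applies to every $b$. If $\lambda_b=2q\ell$, then by \eqref{eq:qb},
$$b\Re\sigma-\gamma/\lambda_b\le n\delta-2n\delta=-n\delta,$$
and there are at most $n/q\le e^{n\delta}$ such $b$. Otherwise $\lambda_b=\gamma/\sqrt b$, and
$$b\Re\sigma-\gamma/\lambda_b\le\gamma\sqrt b-\sqrt b\le-\sqrt b/2.$$
Hence $\sum_b|E_b(s)|\ll\ep$, and \eqref{eq:telescope} gives \eqref{eq:box}.

Finally, let $z\in\CH(\zeta)\cap B(\zeta,1/(8q))$. Then $|\sigma|\le2q|z-\zeta|\le1/4$ and $\kappa:=-\Re\sigma\ge0$. By the definition of $\CH(\zeta)$,
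$$|\sigma|^2\le16q^2(1-e^{-2\kappa/q})\le32q\kappa.$$
So $\sum_{b=1}^N|\sigma|^2e^{-\kappa b}\le32q$. Now \eqref{eq:E2} and \eqref{eq:telescope} give \eqref{eq:horo}. \qed

\section{Proof of Theorem \ref{thm:main}: lower bound}

We first specialize the construction to signs.

\begin{lemma}\label{lm:bounded}
There are absolute constants $c_2,K>0$ such that the following holds for all large $m$. If $\zeta\in S^1$, $\log m/m\le\delta\le\ell$ and $m\ell\delta\le c_2$, then some $g\in\CL_m$ has no root in $Q(\zeta;\delta,\ell)$ and satisfies $|g|\le K$ on $Q(\zeta;\delta,\ell)\cup\CH(\zeta)$.
\end{lemma}

\begin{proof}
Apply Proposition \ref{prop:construct} to uniform random signs, with $\ep=1/(2C_0)$ and with $q\in\{q_0,k_0q_0\}$ satisfying \eqref{eq:qa}. Condition \eqref{eq:qb} holds if $c_2=\gamma/(4k_0q_0)$. The resulting event is nonempty, and we take $g$ in it. At the points of $\CH(\zeta)$ not covered by \eqref{eq:horo}, we have $|g(z)|\le(1-|z|)^{-1}\le8|z-\zeta|^{-2}\le512q^2$.
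\end{proof}

This already proves the case $\rho=0$. For derivatives, let $g=\sum_{j=0}^mg_jz^j$ and $0\le\rho\le m$, and define
$$D_{m,\rho}g(z)=\sum_{j=0}^m\frac{(m-j)_\rho}{(m)_\rho}g_jz^j.$$
The weights are nonnegative, nonincreasing in $j$, and at most $(1-\rho/m)^j$. We have
\begin{equation}\label{eq:rev}
(g^*)^{(\rho)}(w)=(m)_\rho w^{m-\rho}D_{m,\rho}g(1/w).
\end{equation}

\begin{lemma}\label{lm:derivatives}
Let $g$ be given by Lemma \ref{lm:bounded} with $\delta=\ell=\sqrt{c_2/m}$. There is an absolute constant $K'$ such that, for large $m$,
$$|D_{m,\rho}g(z)|\le K'\qquad\text{for all }0\le\rho\le m\text{ and }z\in B(\zeta,\delta/100).$$
\end{lemma}

\begin{proof}
The case $\rho=0$ is immediate. If $\rho>m/3$, then $|D_{m,\rho}g(z)|\le\sum_j(2|z|/3)^j\ll1$. So let $1\le\rho\le m/3$, and put
$$t=\frac\rho m,\qquad\tau=\frac t{1-t}\le\frac12,\qquad z_\alpha=\frac z{1+\tau e^{i\alpha}}.$$
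Apply Cauchy's formula to the left side of \eqref{eq:rev} on the circle $w(1+\tau e^{i\alpha})$, where $w=1/z$. It gives
$$\binom m\rho t^\rho(1-t)^{m-\rho}D_{m,\rho}g(z)=\frac1{2\pi}\int_{-\pi}^\pi(1-t+te^{i\alpha})^mg(z_\alpha)e^{-i\rho\alpha}d\alpha.$$
By Stirling's formula, the factor on the left is $\gg\rho^{-1/2}$. Also $|1-t+te^{i\alpha}|^m\le e^{-c\rho\alpha^2}$. Hence the $\alpha$ with $|g(z_\alpha)|\le K$ contribute $O(1)$ to $D_{m,\rho}g(z)$. If $\tau\le\delta/4$, this covers all $\alpha$, because then $z_\alpha\in Q(\zeta;\delta,\delta)$.

Suppose that $\tau>\delta/4$. Then $t\ge\delta/6$, so $\rho\gg\sqrt m$, and $|\zeta/z-1|\le\delta/50\le\tau/12$. For $|\alpha|\le\pi/3$,
$$\Re(\zeta/z_\alpha)\ge1+\frac\tau2-\frac32\cdot\frac\tau{12}\ge1,$$
so $z_\alpha\in\CH(\zeta)$ and $|g(z_\alpha)|\le K$. For $|\alpha|>\pi/3$, use $|g(z_\alpha)|\le(m+1)\max(1,|z_\alpha|)^m$ together with
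$$|1-t+te^{i\alpha}|\,|z_\alpha|=(1-t)|z|\le1-t/2.$$
The integrand then has modulus at most $(m+1)e^{-c\rho}$, so these $\alpha$ contribute $o(1)$.
\end{proof}

We turn this upper bound into nonvanishing by adding a bounded number of coefficients. Write $\bar\zeta=e^{i\vartheta}$. Since $|\cos x|+|\cos2x|\ge1/2$, every odd $J$ satisfies
$$\sum_{1\le j<J}|\cos j\vartheta|\ge(J-1)/8.$$
Fix an odd $J\ge16K'+1$, and choose signs $p_j$ with $p_j\cos j\vartheta=|\cos j\vartheta|$. Let $m=n-J$, take $g$ from Lemma \ref{lm:derivatives} at the point $\bar\zeta$, and set
$$F(z)=\sum_{0\le j<J}p_jz^j+z^Jg(z)\in\CL_n.$$
For $0\le\rho<n$, put $\mu_j=(n-j)_\rho/(n)_\rho$. Then
$$D_{n,\rho}F(z)=\sum_{0\le j<J}\mu_jp_jz^j+\mu_Jz^JD_{m,\rho}g(z),$$
where for $\rho>m$ we have $\mu_J=0$ and omit the last term. Recall that $\mu_0=1$ and $\mu_j\ge\mu_J$ for $j<J$. For $z\in B(\bar\zeta,\delta/100)$, uniformly in $\rho$ and $\zeta$, it follows that
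$$\Re D_{n,\rho}F(z)\ge1+\mu_J\Big(\sum_{1\le j<J}|\cos j\vartheta|-2K'\Big)-o(1)>0.$$
By \eqref{eq:rev}, the Littlewood polynomial $f=F^*$ has $f^{(\rho)}\ne0$ on $B(\zeta,\delta/200)$ for all $\rho<n$. Since $\delta\ge\sqrt{c_2/n}$, Theorem \ref{thm:main} is proved.

\section{Proof of Theorem \ref{thm:shape}}

Part (a) is Lemma \ref{lm:bounded} together with the case $\rho=0$ of Proposition \ref{prop:upper}.

For the first statement of (b), let $\eta=Cn^{-2/3}$ with $C$ large, and let $f\in\CL_n$. By Proposition \ref{prop:upper}, for each $\zeta\in S^1$ there is a root $z$ of $f$ in $Q(\zeta;\eta/3,\sqrt\eta)$. It satisfies
$$\Re(\bar\zeta z)\ge(1-\eta/3)(1-\eta/2)\ge1-\eta.$$
As $\zeta$ is arbitrary, the convex hull of the roots contains $B(0,1-\eta)$.

For the second statement, let $\eta=cn^{-2/3}$ with $6c^{3/2}\le c_2$, and put $Q=Q(1;2\eta,3\sqrt\eta)$. We first check that
\begin{equation}\label{eq:halfplane}
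\Re w\ge1-\eta\quad\Longrightarrow\quad1/w\in Q\cup\CH(1).
\end{equation}
If $\Re w\ge1$, then $1/w\in\CH(1)$. Suppose that $1-\eta\le\Re w<1$, and let $v=|\Im w|$. If $v>2\sqrt\eta$, then $|w|^2-1\ge v^2/2$ and $|w-1|^2\le2v^2$, so again $1/w\in\CH(1)$. If $v\le2\sqrt\eta$, then $|\log|w||\le2\eta$ and $|\arg w|\le3\sqrt\eta$, so $1/w\in Q$.

By \eqref{eq:halfplane}, it suffices to find $F\in\CL_n$ with no root in $Q\cup\CH(1)$ and to take $f=F^*$. Let $A$ be a large integer constant, and choose an integer $J$ with $3\mid J-A$ and $|J-\sqrt2A|\le2$. Lemma \ref{lm:bounded} gives $g\in\CL_{n-J}$ with $|g|\le K$ on $Q\cup\CH(1)$. Set
$$F(z)=\frac{1-z^A}{1-z}+z^A(1+z-z^2)\frac{1-z^{J-A}}{1-z^3}+z^Jg(z)\in\CL_n.$$
On $\CH(1)$ we have $(1+z-z^2)/(1+z+z^2)=1/3+O(|1-z|)$. So there is an absolute constant $K''$ such that
\begin{equation}\label{eq:head}
\Big|(1-z)F(z)-\Big(1-\tfrac23z^A-\tfrac13z^J\Big)\Big|\le K''|1-z|\,|z|^A\qquad\text{on }\CH(1).
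\end{equation}

Let $z\in\CH(1)$ and $d=|1-z|$, so that $|z|^A\le e^{-Ad^2/8}$. If $d>8K''/A$, then
$$|(1-z)F(z)-1|\le e^{-Ad^2/8}(1+K''d)<1,$$
and $F(z)\ne0$. If $d\le8K''/A$, write $z=e^{-s/A}$ with $\Re s\ge0$ and $|s|\le16K''$. By \eqref{eq:head}, as $A\to\infty$ and uniformly in $n$ and $z$,
$$\frac{F(z)}A=\Phi(s)+o(1),\qquad\Phi(s)=\frac{1-\frac23e^{-s}-\frac13e^{-\sqrt2s}}s.$$
We have $\Phi(0)>0$. Any other root of $\Phi$ with $\Re s\ge0$ would satisfy $e^{-s}=e^{-\sqrt2s}=1$, which is impossible. By compactness, we can fix $A>3K$ so large that $F$ has no root in $\CH(1)$.

Finally, $Q$ shrinks to the point $1$ as $n\to\infty$, and the first two terms of $F$ sum to at least $A$ there. So $|F|\ge A-K-o(1)>0$ on $Q$. This completes the proof of Theorem \ref{thm:shape}.

\end{document}
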